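\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{Algorithm}[theorem]{Algorithm}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eb}{\bar{\varepsilon}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Ocal}{\mathcal{O}}

\title{Constraint Satisfaction in Data-Driven MPC\\ under Small Noise and Outliers of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a data-driven model predictive control (MPC) scheme for unknown controllable and observable linear systems whose measured outputs contain outliers, both offline and online. The outliers have arbitrary size and unknown positions, and their number obeys known budgets. Under an excitation condition and a detectability condition, we prove recursive feasibility, satisfaction of polytopic constraints, and an exponential input-to-state stability bound that does not involve the outliers. The remaining noise must be sufficiently small, the initial measurement window must be sufficiently long with a bounded true trajectory, and the initial state must be feasible with a margin. For a system of order $n$ with $m$ inputs and $q$ offline outliers, almost every input of length at least $2q+4n+m(2n+1)$ meets the excitation condition, whereas $2q$ samples do not suffice in general. The detectability condition is necessary for every system, even if the model is known. The scheme requires a non-convex offline fit and, online, finitely many linear programs and one quadratic program.
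\end{abstract}

\section{Introduction}
A controller that enforces hard constraints needs reliable information on the dynamics and on the current state. In data-driven model predictive control (MPC), both come from measurements. By the result of Willems et al.~\cite{Willems05}, one recorded trajectory can serve as the predictor, and the latest samples fix the initial condition~\cite{Coulson19,Berberich21}. Berberich, K\"ohler, M\"uller, and Allg\"ower~\cite[Theorem~10]{Berberich20} proved that such a scheme, with tightened constraints and applied in an $n$-step fashion, keeps the output in a box and is practically exponentially stable. Their theorem requires certain system constants to be known, and it requires \emph{every} output sample to be accurate up to a sufficiently small bound $\eb$. Later work treats process noise and pre-stabilization~\cite{Kloeppelt22}, terminal ingredients~\cite{Yang26}, and one-step schemes with polytopic constraints that are designed from noisy data~\cite{Wang26,Li26}. These results also assume a uniform noise bound, and hence they do not cover even one outlier of arbitrary size.

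Gross errors have been studied under other premises. In~\cite{Yan25}, a corrupted trajectory is reconstructed by means of attack-free offline data, and~\cite{Yao26} estimates the state under online outliers from offline input-state-output data. The reconstruction of poisoned offline data in~\cite{Shinohara26} uses protected outputs and clean online measurements. Under denial of service~\cite{Liu21}, the controller knows which samples are lost. Identification under randomly timed attacks is considered, e.g., in~\cite{Kim26}. For known models, the tolerable number of attacked \emph{sensors} is described by sparse observability and detectability~\cite{Fawzi14,Shoukry16,Nakahira18}. We are not aware of closed-loop constraint guarantees for the case that all outputs may be corrupted at unknown times, in the offline and in the online data.

In this paper, we obtain the guarantees of~\cite[Theorem~10]{Berberich20} in that case, and we determine how many outliers can be admitted. As in~\cite{Berberich20}, the inputs are known exactly and the ordinary noise must be sufficiently small. The contributions are the following.
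\begin{itemize}
\item Under an excitation and a detectability assumption, and for bounded initial trajectories of sufficient length whose final state is feasible with a margin, a one-step scheme is recursively feasible, satisfies polytopic constraints, and is exponentially input-to-state stable (Theorem~\ref{thm:main}). Neither the outliers nor the offline noise cause an asymptotic error.
\item Each offline outlier costs two additional samples for almost every input. For random inputs with a density, any outlier fraction below $1/2$ is tolerated with high probability, with a noise threshold that is independent of the data length (Proposition~\ref{prop:pe}). The fraction $1/2$ cannot be tolerated in general (Theorem~\ref{thm:converse}).
\item The detectability assumption is necessary for every system and every online budget (Theorem~\ref{thm:converse}). Suppose that the system has eigenvalues of modulus at least one and that no two distinct ones have a root of unity as their ratio. Then $j$ outliers in every $K$ consecutive samples are tolerated if and only if $2j<K$, whatever the system order (Proposition~\ref{prop:det}).
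\end{itemize}
At these rates, every column of the data Hankel matrix and every initial window may contain outliers, so that discarding corrupted windows is not an option. The main technical step is an error bound, linear in $\eb$, for all least-order systems that explain sufficiently many individual samples. It needs neither stability nor prior bounds on the parameters.

Section~\ref{sec:setting} describes the setting and Section~\ref{sec:MPC} the controller. The closed-loop guarantees and their converse are proved in Section~\ref{sec:theory}. Section~\ref{sec:verify} turns the two assumptions into explicit outlier budgets, which are evaluated for examples in Section~\ref{sec:example}. Section~\ref{sec:conclusion} concludes.

\section{Setting}\label{sec:setting}
We write $\I_{[a,b]}$ for the integers from $a$ to $b$, and $w_{[a,b]}$ for the vector that stacks $w_a,\dots,w_b$. A norm without index is the $\infty$-norm, which for a finite sequence is taken over all entries. Further, $\norm{x}_P^2=x^\top Px$, the symbol $\dagger$ denotes the Moore--Penrose inverse, and a maximum over the empty set is zero. For a sequence $u$ of length $N$, the Hankel matrix $H_K(u)$ has the columns $u_{[k,k+K-1]}$, $k\in\I_{[0,N-K]}$. The sequence is \emph{persistently exciting of order $K$} if $H_K(u)$ has full row rank. Polynomials are identified with their coefficient vectors.

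The unknown system $G$ has a minimal realization
\begin{align}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t
\end{align}
of order $n\geq1$, with $m$ inputs and $p$ outputs. A sequence $w_t=(u_t,y_t)$ that satisfies~\eqref{eq:sys} for some state sequence is a \emph{trajectory} of $G$. The goal is to stabilize the origin subject to $w_t\in\W$ for all $t\geq0$, where $\W\subset\R^{m+p}$ is a compact convex polytope with $0\in\mathrm{int}(\W)$.

\begin{definition}\label{def:sparse}
Let $s$ map the positive integers to the nonnegative integers. A set of integers is \emph{$s$-sparse} if, for every $k\geq1$, it contains at most $s(k)$ out of any $k$ consecutive integers.
\end{definition}

For instance, the budget ``at most $j$ out of any $K$ consecutive samples'' corresponds to $s(K)=j$ and $s(k)=k$ for $k\neq K$. Subsets and shifts of $s$-sparse sets are $s$-sparse, and a union of two $s$-sparse sets is $2s$-sparse.

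All inputs are known exactly. The outputs are measured as follows, where $\eb\geq0$, $q$, and $s$ are known.
\begin{itemize}
\item \emph{Offline}, a trajectory $\{u_k^d,y_k^d\}_{k=0}^{N-1}$ of $G$ is recorded as $(u^d,\tilde y^d)$. For each output channel $i$, we have $|\tilde y^d_{k,i}-y^d_{k,i}|\leq\eb$ for all but at most $q$ indices $k$.
\item \emph{Online}, we measure $\tilde y_t=y_t+\varepsilon_t+o_t$ for $t\geq-T$, where $T$ is the length of the initial window. Here, $\norm{\varepsilon_t}\leq\eb$ and the set $\{t\mid o_t\neq0\}$ is $s$-sparse.
\end{itemize}
Nothing else is assumed about the errors. In particular, they may be chosen by an adversary who knows the system, the data, and the controller. The noise model of~\cite{Berberich20} is the case $q=0$, $s\equiv0$.

\section{Outlier-robust data-driven MPC}\label{sec:MPC}
The controller repairs the offline data once. At each time step, it then estimates the recent trajectory and solves an optimal control problem. We state these steps in Section~\ref{sec:scheme} and specify the tightening in Section~\ref{sec:tight}.

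\subsection{The MPC scheme}\label{sec:scheme}
A \emph{fit} is a state-space system $\hat G=(\hat A,\hat B,\hat C,\hat D)$, together with a trajectory $\hat w^d=(u^d,\hat y^d)$ of $\hat G$, such that
\begin{align}\label{eq:fit}
\#\{k\mid|\hat y^d_{k,i}-\tilde y^d_{k,i}|>\eb\}\leq q,\qquad i\in\I_{[1,p]}.
\end{align}
The true system is a fit. We select any fit of least order and denote its set of finite trajectories by $\hat{\mathcal B}$. Under the conditions of Lemma~\ref{lem:model} below, $\hat G$ is minimal and has order $n$, and we therefore write $n$ for its order from the outset. Under the same conditions, $u^d$ is persistently exciting of order $2n+1$. By~\cite{Willems05}, the image of $H_{n+1}(\hat w^d)$ is then the set of trajectories of $\hat G$ of length $n+1$. Since $n$ samples fix the state, a longer sequence $w$ belongs to $\hat{\mathcal B}$ if and only if each of its windows satisfies
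\begin{align*}
w_{[k,k+n]}=H_{n+1}(\hat w^d)\alpha_k
\end{align*}
for some $\alpha_k$, compare~\cite{Markovsky05}. Thus, the following problems can be posed in terms of the repaired data.

At time $t$, the past trajectory is estimated by solving
\begin{subequations}\label{eq:est}
\begin{align}
\min_{\hat w=(\hat u,\hat y),\,\Ocal}\quad&\norm{\hat u-u_{[t-T,t-1]}}+\max_{k\in\I_{[-T,-1]}\setminus\Ocal}\norm{\hat y_k-\tilde y_{t+k}}+\eta\norm{\hat w}\\
\text{s.t.}\quad&\hat w=\hat w_{[-T,-1]}\in\hat{\mathcal B},\qquad\Ocal\subseteq\I_{[-T,-1]}\text{ is $s$-sparse},
\end{align}
\end{subequations}
where $\eta>0$. For fixed $\Ocal$, this is a feasible linear program with nonnegative cost, so a minimizer exists. Let $\hat w(t)$ be any minimizing trajectory. Minimizing over the omitted samples follows the moving horizon estimator of~\cite{Alessandri16}. The term $\eta\norm{\hat w}$ bounds the estimate along stable modes, which the outliers may hide completely.

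With the stage cost $\ell(w)=\norm{u}_R^2+\norm{y}_Q^2$, $Q,R\succ0$, the control problem is
\begin{subequations}\label{eq:MPC}
\begin{align}
J_t=\min_{\bar w}\quad&\sum_{k=0}^{L-1}\ell(\bar w_k)\\
\text{s.t.}\quad&\bar w_{[-n,L-1]}\in\hat{\mathcal B},\qquad\bar w_{[-n,-1]}=\hat w_{[-n,-1]}(t),\label{eq:MPC1}\\
&\bar w_{[L-n,L-1]}=0,\label{eq:MPC2}\\
&\bar w_k\in(1-\delta_k)\W,\qquad k\in\I_{[0,L-1]}.\label{eq:MPC3}
\end{align}
\end{subequations}
This is a convex quadratic program. We denote its solution by $\bar w^*(t)=(\bar u^*(t),\bar y^*(t))$.

\begin{Algorithm}\label{alg}
\normalfont\textbf{Outlier-robust data-driven MPC.} Compute a least-order fit offline. Then, for $t=0,1,\dots$:
\begin{enumerate}
\item Solve~\eqref{eq:est} with the last $T$ inputs and measurements.
\item Solve~\eqref{eq:MPC} and apply $u_t=\bar u_0^*(t)$.
\end{enumerate}
\end{Algorithm}

\begin{remark}\label{rk:cost}
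The repair step is a non-convex identification problem. For fixed dimensions, \eqref{eq:fit} depends on the signs of $2pN$ polynomials of degree at most $N+1$ in a fixed number of unknowns. A fit can therefore be found with a number of arithmetic operations that is polynomial in $N$, uniformly in $q$, by sampling all realizable sign conditions~\cite[Chapter~13]{Basu06}. Problem~\eqref{eq:est} requires one linear program for each maximal $s$-sparse subset of the window. This is a single program if $s\equiv0$, but the number may grow exponentially with $T$. We do not claim efficiency for large systems.
\end{remark}

\subsection{Constraint tightening}\label{sec:tight}
For a margin $\delta\in(0,\frac12)$, we set
\begin{align}\label{eq:delta}
\delta_k=\delta\,\frac{\min\{k+1,n+1\}}{n+1}.
\end{align}
The first margin covers the error in the current output. The next $n$ increments leave room for a deadbeat correction of the previous plan, as in model-based constraint tightening~\cite{Chisci01,Richards06}. The controllability and observability constants used in~\cite{Berberich20} do not appear in~\eqref{eq:delta}. Quantities of this kind enter only the conditions on $\eb$, $\eta$, and $T$ below.

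Let $\mathbb X_L$ be the set of initial states from which $G$ has a trajectory with $w_k\in\W$ for $k\in\I_{[0,L-1]}$ and $w_{[L-n,L-1]}=0$. This is the feasible set of the MPC problem with exact model, exact state, and no tightening. For $L\geq2n$, it is a compact convex neighborhood of the origin. Our guarantees hold on $(1-2\delta)\mathbb X_L$, and these sets exhaust $\mathrm{int}(\mathbb X_L)$ as $\delta\to0$.

\section{Theoretical guarantees}\label{sec:theory}
Section~\ref{sec:ass} states the assumptions and derives error bounds from them. Recursive feasibility is shown in Section~\ref{sec:feas}, the main theorem in Section~\ref{sec:stab}, and its converse in Section~\ref{sec:converse}.

\subsection{Assumptions and error bounds}\label{sec:ass}
Two fits need to be close only at $N-2q$ samples per channel, and these samples need not be consecutive. This motivates the following notion of excitation.

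\begin{assumption}\label{ass:pe}
There is $\kappa>0$ with the following property. If $a\in\R^{2n+1}$, $b\in\R^{m(2n+1)}$, and a scalar sequence $\{h_k\}_{k=0}^{N-1}$ satisfy
\begin{align}\label{eq:relation}
a^\top H_{2n+1}(h)=b^\top H_{2n+1}(u^d),
\end{align}
then every $S\subseteq\I_{[0,N-1]}$ with $\#S\geq N-2q$ satisfies
\begin{align}\label{eq:pe}
\norm{b}_1\leq\kappa\norm{a}_1\max_{k\in S}|h_k|.
\end{align}
\end{assumption}

This is a condition on the input alone. Taking $a=0$ shows that it implies persistence of excitation of order $2n+1$. For $q=0$, the two are equivalent, as one sees by multiplying~\eqref{eq:relation} by $H_{2n+1}(u^d)^\dagger$. For comparison, \cite{Berberich20} requires order $L+2n$.

Let $\R^n=X_u\oplus X_s$ be the decomposition into the invariant subspaces of $A$ that belong to the eigenvalues of modulus at least one and less than one, respectively.

\begin{assumption}\label{ass:det}
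For every $x\in X_u\setminus\{0\}$, the set $\{t\geq0\mid CA^tx\neq0\}$ is not $2s$-sparse.
\end{assumption}

This is a temporal counterpart of sparse detectability~\cite{Nakahira18}. It holds if $s\equiv0$, by observability, and it holds for every $s$ if $A$ is Schur.

\begin{assumption}\label{ass:L}
The horizon obeys $L\geq2n$.
\end{assumption}

In this section, $c$ denotes positive constants that may change from line to line. They depend only on the realization~\eqref{eq:sys}, on $\kappa,s,\W,Q,R,L$, and on the bound $w_{\max}$ introduced in Section~\ref{sec:feas}. They do not depend on $N,q,T,\delta,\eta,\eb$, on the measurement errors, or on the choice of the fit and of the minimizers. We write $O(\eb)$ for a term of norm at most $c\eb$.

The set of fits is not known to be bounded in advance. For example, $\hat A$ could have very large eigenvalues. The first lemma excludes this.

\begin{lemma}\label{lem:model}
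Suppose Assumption~\ref{ass:pe} holds. There is $\eb_1>0$, depending only on~\eqref{eq:sys} and $\kappa$, such that for $\eb\leq\eb_1$ every least-order fit is minimal, has order $n$, and satisfies, in suitable coordinates,
\begin{align}\label{eq:model}
(\hat A,\hat B,\hat C,\hat D)=(A,B,C,D)+O(\eb).
\end{align}
\end{lemma}
\begin{proof}
The fit has order $\hat n\leq n$. Let $a(z)=\det(zI-A)\det(zI-\hat A)$, which is monic of degree at most $2n$. Fix a channel $i$ and put $h_k=\hat y^d_{k,i}-y^d_{k,i}$. This is an output of the parallel connection of $\hat G$ and $-G$, whose characteristic polynomial is $a$. By the Cayley--Hamilton theorem, \eqref{eq:relation} holds with $b(z)$ equal to the $i$-th row of the polynomial matrix $a(z)(\hat G(z)-G(z))$. Moreover, $|h_k|\leq2\eb$ for all but at most $2q$ indices. Hence,
\begin{align}\label{eq:b}
\norm{b}_1\leq2\kappa\eb\norm{a}_1.
\end{align}

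Let $r_A$ be the spectral radius of $A$, and consider the $n+1$ circles $|z|=r_A+1+2j$, $j\in\I_{[0,n]}$. Each eigenvalue of $\hat A$ has distance less than one from at most one of them. Thus, one circle $\mathcal C$ has distance at least one from all roots $\zeta$ of $a$. For $z\in\mathcal C$, we have $1+|\zeta|\leq1+|z|+|z-\zeta|\leq(2+|z|)|z-\zeta|$, and therefore
\begin{align*}
\norm{a}_1\leq\prod_\zeta(1+|\zeta|)\leq(2+|z|)^{2n}|a(z)|.
\end{align*}
Together with $\norm{b(z)}\leq|z|^{2n}\norm{b}_1$ and~\eqref{eq:b}, this gives $\hat G(z)-G(z)=O(\eb)$ on $\mathcal C$.

Let $\Pi_0$ be the spectral projector of $\hat A$ for the eigenvalues inside $\mathcal C$. All eigenvalues of $A$ lie inside $\mathcal C$. Integrating $z^k(\hat G(z)-G(z))$ along $\mathcal C$ yields
\begin{align}\label{eq:markov}
\hat C\hat A^k\Pi_0\hat B=CA^kB+O(\eb),\qquad k\in\I_{[0,2n-1]}.
\end{align}
Denote the $n$-step observability matrices by $\Phi,\hat\Phi$ and the $n$-step controllability matrices by $\Psi,\hat\Psi$. By~\eqref{eq:markov}, $\hat\Phi\Pi_0\hat\Psi=\Phi\Psi+O(\eb)$, and $\Phi\Psi$ has rank $n$. For small $\eb$, it follows that $\mathrm{rank}\,\Pi_0\geq n$. Hence, $\hat n=n$ and $\Pi_0=I$. Since all poles now lie inside $\mathcal C$, integrating $z^{-1}(\hat G(z)-G(z))$ gives $\hat D=D+O(\eb)$.

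The rest is a perturbation argument for the Ho--Kalman realization, compare~\cite{Oymak22}. With $S_1=\Phi^\dagger\hat\Phi$ and $S_2=\hat\Psi\Psi^\dagger$, \eqref{eq:markov} implies
\begin{align*}
S_1S_2=I+O(\eb),\quad S_1\hat AS_2=A+O(\eb),\quad S_1\hat B=B+O(\eb),\quad\hat CS_2=C+O(\eb).
\end{align*}
For small $\eb$, the matrix $S_1$ is invertible with $S_1^{-1}=S_2(S_1S_2)^{-1}$. The change of coordinates $S_1$ then yields~\eqref{eq:model}, which in turn implies minimality for small $\eb$.
\end{proof}

From now on, we use these coordinates. We fix $F$ and $F_o$ such that $A+BF$ and $A+F_oC$ are Schur, and $P\succ0$ such that $(A+F_oC)^\top P(A+F_oC)-P=-3I$. After decreasing $\eb_1$ to a suitable value in $(0,1]$, the following holds for all $\eb\leq\eb_1$:
\begin{itemize}
\item $\norm{\hat\Phi^\dagger}\leq c$ and $\norm{\hat\Psi^\dagger}\leq c$;
\item $A+BF$ and $\hat A+\hat BF$ are contractions in one fixed norm, with a fixed factor less than one;
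\item $(\hat A+F_o\hat C)^\top P(\hat A+F_o\hat C)-P\preceq-2I$.
\end{itemize}
In particular, if $w$ is a trajectory of $G$ or $\hat G$ of length at least $n$, then all of its states, including the final state after the last sample, are bounded by $c\norm{w}$.

\begin{lemma}\label{lem:shadow}
Suppose Assumption~\ref{ass:pe} holds and $\eb\leq\eb_1$. For every trajectory $w$ of one of the systems $G,\hat G$, of length at least $n$ and with states $x$, the other system has a trajectory $w'$ with states $x'$ such that $\norm{w'-w}+\norm{x'-x}\leq c\eb\norm{w}$.
\end{lemma}
\begin{proof}
Call the other system $(A',B',C',D')$. Choose $x_0'=x_0$ and $u_k'=u_k+F(x_k'-x_k)$. Then
\begin{align*}
x_{k+1}'-x_{k+1}=(A'+B'F)(x_k'-x_k)+(A'-A)x_k+(B'-B)u_k.
\end{align*}
The last two terms are bounded by $c\eb\norm{w}$, and $A'+B'F$ is a contraction. This bounds $x'-x$, and hence also $u'-u$ and $y'-y$.
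\end{proof}

\begin{lemma}\label{lem:det}
Suppose Assumption~\ref{ass:det} holds. There are $T_0\geq n$ and $\lambda\in[0,1)$, depending only on $G$ and $s$, such that for all $T\geq T_0$, all trajectories $w_{[0,T-1]}$ of $G$, and all $2s$-sparse sets $\Ocal$,
\begin{align}\label{eq:det}
\norm{x_T}\leq c\Big(\norm{u}+\max_{k\in\I_{[0,T-1]}\setminus\Ocal}\norm{y_k}+\lambda^T\norm{w}\Big).
\end{align}
If Assumption~\ref{ass:det} holds with $\mathrm{im}\,A^n$ in place of $X_u$, one can take $\lambda=0$. If $s\equiv0$, one can take $\lambda=0$ and $T_0=n$.
\end{lemma}
\begin{proof}
For each unit vector $x\in X_u$, there is a finite set of times, not $2s$-sparse, on which $CA^tx\neq0$. The same set serves for all vectors near $x$. By compactness of the unit sphere, there is $T_1$ such that these sets can all be chosen within $\I_{[0,T_1-1]}$. Consequently, for each $2s$-sparse set $\Ocal'\subseteq\I_{[0,T_1-1]}$, the map $x\mapsto(CA^kx)_{k\in\I_{[0,T_1-1]}\setminus\Ocal'}$ is injective on $X_u$. There are finitely many such sets, so
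\begin{align}\label{eq:inj}
\norm{x}\leq c\max_{k\in\I_{[0,T_1-1]}\setminus\Ocal'}\norm{CA^kx},\qquad x\in X_u.
\end{align}
If $X_u=\{0\}$, this holds with $T_1=1$.

Put $T_0=T_1+n$ and $t_1=T-T_1$, and split $x_{t_1}=x^u+x^s$ along $X_u\oplus X_s$. Let $\lambda\in(0,1)$ exceed the moduli of all stable eigenvalues. Since $\norm{x_0}\leq c\norm{w}$ and $T_1$ is fixed,
\begin{align}\label{eq:stablepart}
\norm{x^s}\leq c(\norm{u}+\lambda^T\norm{w}).
\end{align}
For $k\in\I_{[0,T_1-1]}$, we have $\norm{y_{t_1+k}-CA^kx^u}\leq c(\norm{x^s}+\norm{u})$. Applying~\eqref{eq:inj} with $\Ocal'=(\Ocal-t_1)\cap\I_{[0,T_1-1]}$ bounds $x^u$ by the right-hand side of~\eqref{eq:det}. Propagating the state over $T_1$ steps proves~\eqref{eq:det}.

For the second claim, use the decomposition $\mathrm{im}\,A^n\oplus\ker A^n$ instead. Then~\eqref{eq:stablepart} holds with $\lambda=0$, because $t_1\geq n$. If $s\equiv0$, then $\Ocal$ is empty, and observability gives the last claim.
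\end{proof}

Let $\hat x_t$ be the final state of $\hat G$ along $\hat w(t)$. By observability, \eqref{eq:MPC1} says that $\bar w_{[0,L-1]}$ is a trajectory of $\hat G$ starting at $\hat x_t$. The next lemma bounds the estimation error by the quantity
\begin{align*}
e_t\coloneqq\norm{\varepsilon_{[t-T,t-1]}}+\eta\norm{w_{[t-T,t-1]}},
\end{align*}
which does not contain the outliers.

\begin{lemma}\label{lem:est}
Suppose Assumptions~\ref{ass:pe} and~\ref{ass:det} hold, $\eb\leq\eb_1$, $T\geq T_0$, and $\max\{\eb,\lambda^T\}\leq\eta$. Then $\norm{\hat x_t-x_t}\leq ce_t$.
\end{lemma}
\begin{proof}
Let $w$ be the true trajectory in the window and $\Ocal_1$ its set of outlier times, both shifted to $\I_{[-T,-1]}$. Lemma~\ref{lem:shadow} provides a trajectory of $\hat G$ within distance $c\eb\norm{w}$ of $w$. Together with $\Ocal_1$, it is feasible in~\eqref{eq:est}, and its cost is at most $ce_t$ since $\eb\leq\eta$. Hence, each of the three cost terms of the minimizer $(\hat w(t),\Ocal_2)$ is at most $ce_t$.

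Now apply Lemma~\ref{lem:shadow} to $\hat w(t)$. We obtain a trajectory $w'$ of $G$, with final state $x'$, such that
\begin{align*}
\norm{w'-\hat w(t)}+\norm{x'-\hat x_t}\leq c\eb\norm{\hat w(t)}\leq c\eta\norm{\hat w(t)}\leq ce_t.
\end{align*}
The difference $w'-w$ is a trajectory of $G$ with final state $x'-x_t$. Its inputs are bounded by $ce_t$, and so are its outputs outside the $2s$-sparse set $\Ocal_1\cup\Ocal_2$. Moreover, $\lambda^T\norm{w'-w}\leq\eta(c\norm{\hat w(t)}+\norm{w})\leq ce_t$. Lemma~\ref{lem:det} gives $\norm{x'-x_t}\leq ce_t$, and the claim follows.
\end{proof}

\subsection{Recursive feasibility}\label{sec:feas}
Fix any $w_{\max}\geq\max_{w\in\W}\norm{w}$. We consider parameters with
\begin{align}\label{eq:param}
\delta\in(0,\tfrac12),\qquad\eta>0,\qquad T\geq T_0,\qquad\max\{\eb,\lambda^T\}\leq\eta\leq c_0\delta,
\end{align}
and initial trajectories of $G$ with
\begin{align}\label{eq:init}
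\norm{w_{[-T,-1]}}\leq w_{\max},\qquad x_0\in(1-2\delta)\mathbb X_L.
\end{align}

\begin{proposition}\label{prop:feas}
Suppose Assumptions~\ref{ass:pe}--\ref{ass:L} hold. There is $c_0\in(0,\eb_1]$ such that, under~\eqref{eq:param} and~\eqref{eq:init}, Problem~\eqref{eq:MPC} is feasible and $w_t\in\W$ for all $t\geq0$.
\end{proposition}
\begin{proof}
The proof involves finitely many bounds of the form $c\eta$, with $c$ independent of $c_0\leq\eb_1$. Since $0\in\mathrm{int}(\W)$ and $\eta\leq c_0\delta$, we can choose $c_0$ such that every vector obeying one of these bounds lies in $\frac{\delta}{n+1}\W$. We also use that $\beta_1\W+\beta_2\W=(\beta_1+\beta_2)\W$ for $\beta_1,\beta_2\geq0$.

\emph{Initial feasibility.} By~\eqref{eq:init}, $G$ has a trajectory $w^\circ$ from $x_0$ that stays in $(1-2\delta)\W$ and vanishes on $\I_{[L-n,L-1]}$. Its state at time $L-n$ is zero. We have $e_0\leq(1+w_{\max})\eta$, so $\norm{\hat x_0-x_0}\leq c\eta$ by Lemma~\ref{lem:est}. Apply the input of $w^\circ$ to $\hat G$, starting at $\hat x_0$. By~\eqref{eq:model}, the states and outputs deviate from those of $w^\circ$ by at most $c\eta$. Changing the inputs on $\I_{[L-2n,L-n-1]}$ by at most $c\eta$ brings the state at time $L-n$ to zero. The resulting trajectory satisfies~\eqref{eq:MPC2} and is within $c\eta$ of $w^\circ$. It thus stays in $(1-\delta)\W$ and is feasible.

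\emph{Constraints at time $t$.} Assume that~\eqref{eq:MPC} is feasible at time $t$ and that $\norm{w_k}\leq w_{\max}$ for $k\in\I_{[-T,t-1]}$. Then $e_t\leq(1+w_{\max})\eta$ and $\norm{u_t}\leq w_{\max}$. Note that $\eb\norm{x_t}\leq c\eta\norm{w_{[t-T,t-1]}}\leq ce_t$. From
\begin{align*}
y_t-\bar y_0^*(t)=\hat C(x_t-\hat x_t)+(C-\hat C)x_t+(D-\hat D)u_t
\end{align*}
and Lemma~\ref{lem:est}, we obtain
\begin{align}\label{eq:outerr}
\norm{w_t-\bar w_0^*(t)}\leq c(e_t+\eta\norm{u_t})\leq c\eta.
\end{align}
Since $\bar w_0^*(t)\in(1-\frac{\delta}{n+1})\W$, this shows $w_t\in\W$. In particular, $\norm{w_t}\leq w_{\max}$ and $e_{t+1}\leq(1+w_{\max})\eta$.

\emph{Feasibility at time $t+1$.} Define
\begin{align*}
d_t&\coloneqq\hat x_{t+1}-\hat A\hat x_t-\hat Bu_t\\
&=(\hat x_{t+1}-x_{t+1})+\hat A(x_t-\hat x_t)+(A-\hat A)x_t+(B-\hat B)u_t.
\end{align*}
Lemma~\ref{lem:est} and $\eb\norm{u_t}\leq e_{t+1}$ give
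\begin{align}\label{eq:d}
\norm{d_t}\leq c(e_t+e_{t+1})\leq c\eta.
\end{align}
Since $\norm{\hat\Psi^\dagger}\leq c$, for each $x\in\R^n$ there is a trajectory $v(x)$ of $\hat G$ from $x$ with $v_k(x)=0$ for $k\geq n$ and $\norm{v(x)}\leq c\norm{x}$. By~\eqref{eq:MPC2} and observability, the optimal trajectory can be extended by $\bar w_L^*(t)=0$. Then
\begin{align}\label{eq:cand}
\bar w_k'=\bar w_{k+1}^*(t)+v_k(d_t),\qquad k\in\I_{[0,L-1]},
\end{align}
is a trajectory of $\hat G$ from $\hat x_{t+1}$. It satisfies~\eqref{eq:MPC2} because $L-n\geq n$. For $k<n$, \eqref{eq:d} yields $v_k(d_t)\in\frac{\delta}{n+1}\W=(\delta_{k+1}-\delta_k)\W$. For $k\geq n$, we have $v_k(d_t)=0$ and $\delta_{k+1}=\delta_k$. Hence, \eqref{eq:MPC3} holds as well, and induction completes the proof.
\end{proof}

\subsection{Constraint satisfaction and stability}\label{sec:stab}
We can now state the main result. As in~\cite{Berberich21,Berberich20}, the Lyapunov function in the proof is the sum of the optimal cost and an input-output-to-state stability storage function.

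\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:pe}--\ref{ass:L} hold, and let $T_0,\lambda$ be as in Lemma~\ref{lem:det}. For every $w_{\max}\geq\max_{w\in\W}\norm{w}$, there are constants $c_0,c>0$ and $\rho_0\in(0,1)$, which depend on the offline data and on $N,q$ only through $\kappa$, with the following property. If~\eqref{eq:param} and~\eqref{eq:init} hold, then for all noise and all outliers admitted in Section~\ref{sec:setting}, Algorithm~\ref{alg} is feasible at every $t\geq0$, and the closed loop satisfies $w_t\in\W$ and
\begin{align}\label{eq:iss}
\norm{w_t}\leq c\rho^t\norm{w_{[-T,-1]}}+c\max_{k\in\I_{[-T,t-1]}}\rho^{t-k}\norm{\varepsilon_k}
\end{align}
for all $t\geq0$, where $\rho=\max\{\rho_0,2^{-1/T}\}$.
\end{theorem}
\begin{proof}
In view of Proposition~\ref{prop:feas}, it remains to prove~\eqref{eq:iss}.

First, we claim that $J_t\leq c\norm{\hat x_t}^2$. If $v(\hat x_t)$ stays in $\frac12\W$, then it is feasible, and the claim follows. Otherwise, $\norm{\hat x_t}\geq1/c$, and the claim follows from $J_t\leq L\max_{w\in\W}\ell(w)$.

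Put $\ell_t=\ell(\bar w_0^*(t))$. The square root of the cost is a norm, so the candidate~\eqref{eq:cand} gives $\sqrt{J_{t+1}}\leq\sqrt{J_t-\ell_t}+c\norm{d_t}$. Thus,
\begin{align}\label{eq:J}
J_{t+1}\leq J_t-\ell_t+c\norm{\hat x_t}\norm{d_t}+c\norm{d_t}^2.
\end{align}
Next, we write
\begin{align*}
\hat x_{t+1}=(\hat A+F_o\hat C)\hat x_t+(\hat B+F_o\hat D)\bar u_0^*(t)-F_o\bar y_0^*(t)+d_t.
\end{align*}
By the choice of $P$ and Young's inequality, there is a constant $c_1>0$ such that
\begin{align}\label{eq:ioss}
\norm{\hat x_{t+1}}_P^2\leq\norm{\hat x_t}_P^2-\norm{\hat x_t}_2^2+c_1(\ell_t+\norm{d_t}^2).
\end{align}
Let $V_t=J_t+\norm{\hat x_t}_P^2/c_1$, so that $V_t\leq c\norm{\hat x_t}_2^2$. Combining~\eqref{eq:J} and~\eqref{eq:ioss} and using Young's inequality again, we find
\begin{align*}
V_{t+1}\leq V_t-\frac{1}{2c_1}\norm{\hat x_t}_2^2+c\norm{d_t}^2\leq\mu^2V_t+c\norm{d_t}^2
\end{align*}
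for a constant $\mu\in(0,1)$. With~\eqref{eq:outerr}, \eqref{eq:d}, $\ell_t\leq V_t$, and Lemma~\ref{lem:est}, this yields
\begin{align}\label{eq:three}
\sqrt{V_{t+1}}\leq\mu\sqrt{V_t}+c(e_t+e_{t+1}),\quad
\norm{w_t}\leq c\big(\sqrt{V_t}+e_t\big),\quad
\sqrt{V_0}\leq c\big(\norm{w_{[-T,-1]}}+e_0\big).
\end{align}

Since $e_t$ depends on the past trajectory, we conclude with a small-gain argument. Set $\rho_0=(1+\mu)/2$, fix $t\geq0$, and define
\begin{align*}
\mathcal M=\max_{k\in\I_{[-T,t]}}\rho^{-k}\norm{w_k},\qquad\mathcal E=\max_{k\in\I_{[-T,t-1]}}\rho^{-k}\norm{\varepsilon_k}.
\end{align*}
Because $\rho^{-T}\leq2$, we have $e_j\leq2\rho^j(\mathcal E+\eta\mathcal M)$ for $j\in\I_{[0,t]}$. We iterate the first inequality in~\eqref{eq:three}, use $\sum_{i=0}^{j-1}\mu^{j-1-i}\rho^i\leq2\rho^j/(1-\mu)$, and insert the other two inequalities. This gives a constant $c_2\geq1$, independent of $c_0$, such that
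\begin{align*}
\rho^{-j}\norm{w_j}\leq c_2\big(\norm{w_{[-T,-1]}}+\mathcal E+\eta\mathcal M\big),\qquad j\in\I_{[0,t]}.
\end{align*}
The same bound holds trivially for $j\in\I_{[-T,-1]}$, and hence it holds for $\mathcal M$. We decrease $c_0$ such that $c_0c_2\leq1$. Then $c_2\eta\leq\frac12$, and therefore $\mathcal M\leq2c_2(\norm{w_{[-T,-1]}}+\mathcal E)$. This implies~\eqref{eq:iss}.
\end{proof}

Condition~\eqref{eq:param} can be met whenever $\eb\leq c_0\delta$, by taking $\eta=c_0\delta$ and $T$ large enough. If $\lambda=0$, then $T=T_0$ serves for all $\delta$. Otherwise, $T$ grows like $\log(1/\delta)$, and the bound in~\eqref{eq:init} is required over this longer window. The asymptotic error in~\eqref{eq:iss} is at most $c\eb$. It is zero if $\varepsilon_t\to0$, even if the offline data are noisy and the outliers never stop.

For $q=0$ and $s\equiv0$, Theorem~\ref{thm:main} applies with $T=n$ to every system and every data set covered by the assumptions of~\cite[Theorem~10]{Berberich20}. In that case, a one-step implementation, polytopic constraints, and a linear noise gain are also available, under other hypotheses, from~\cite{Wang26,Li26}. The new feature is that the guarantees persist for all budgets allowed by Assumptions~\ref{ass:pe} and~\ref{ass:det}. As in~\cite{Berberich20}, the noise threshold is shown to exist, but it is not computed from the data.

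\subsection{Limits on the number of outliers}\label{sec:converse}
In the next result, a \emph{controller} is any rule that determines $u_t$ from the offline data and from the inputs and measurements before time $t$. It may be nonlinear and time-varying. The proof adapts the indistinguishability argument known from error correction and secure estimation~\cite{Fawzi14}.

\begin{theorem}\label{thm:converse}
Let $\eb=0$, and let $T$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose Assumption~\ref{ass:det} fails. For every controller, even one designed with knowledge of $G$, there are arbitrarily small initial trajectories and $s$-sparse outliers for which $w_t$ does not converge to zero. If $A$ has no eigenvalue on the unit circle, they can be chosen such that $w_t$ is unbounded and thus leaves $\W$.
\item[(ii)] Let $N\leq2q$, $s\equiv0$, $L=3$, and $\W=[-1,1]^2$. Consider the two systems $x_{t+1}=2x_t\pm u_t$, $y_t=x_t$. For every input $u^d$, there are a record $\tilde y^d$ and an initial trajectory in $\W$ with $x_0\in0.8\,\mathbb X_L$, both admissible for either system, such that every controller violates the constraints for at least one of the two systems.
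\end{enumerate}
\end{theorem}
\begin{proof}
(i) Choose $x\in X_u\setminus\{0\}$, of arbitrarily small norm, such that $g_t=CA^{t+T}x$, $t\geq-T$, has $2s$-sparse support. List the support in increasing order, and assign its elements alternately to $\Ocal_1$ and $\Ocal_2$. Any $k$ consecutive times contain at most $2s(k)$ elements of the list, and these are consecutive in the list. Hence, both sets are $s$-sparse.

Consider two experiments with $x_{-T}=\pm x$ and zero input before time $0$. In the first, let $o_t=-2g_t$ on $\Ocal_1$. In the second, let $o_t=2g_t$ on $\Ocal_2$. All other outliers are zero. As long as the inputs agree, the outputs are $f_t\pm g_t$ with a common forced response $f_t$. In both experiments, the measurement is then $f_t-g_t$ on $\Ocal_1$ and $f_t+g_t$ elsewhere. By induction, the inputs agree at all times, and the outputs differ by $2g_t$.

Since $0\neq x\in X_u$, the sequence $A^tx$ does not converge to zero, and it is unbounded if no eigenvalue lies on the unit circle. By observability, the same is true of $g_t$, and hence of the output in at least one experiment.

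(ii) Split $\I_{[0,N-1]}$ into two sets of size at most $q$. Let $\tilde y^d$ equal a response of the first system to $u^d$ on one set, and a response of the second system on the other. For both systems, $\mathbb X_3=[-0.75,0.75]$. Take $u_k=0$ and $y_k=0.6\cdot2^k$ for $k<0$, so that $x_0=0.6$. The controller applies the same $u_0$ to both systems, and at least one of the values $y_1=1.2\pm u_0$ exceeds one.
\end{proof}

Part~(i) rules out~\eqref{eq:iss} for any controller. Thus, Assumption~\ref{ass:det} describes exactly the online budgets for which the conclusion of Theorem~\ref{thm:main} can be achieved.

\section{Verification of the assumptions}\label{sec:verify}
This section gives explicit conditions on $q$ and $s$ under which Assumptions~\ref{ass:pe} and~\ref{ass:det} hold.

\subsection{Persistence of excitation}
We use a dimension count, in the spirit of generic identifiability results such as~\cite{Sontag02}. To obtain the quantitative bound~\eqref{eq:pe} rather than uniqueness alone, we carry it out on a compact set of projectors. The following facts on semialgebraic sets are needed~\cite[Chapters~2 and~9]{Bochnak98}. Sets defined by first-order formulas over the reals are semialgebraic. Semialgebraic maps do not increase dimension, and taking the closure preserves it. The dimension of a set is at most that of its projection plus the largest dimension of a fiber. Finally, sets of less than full dimension have Lebesgue measure zero.

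\begin{proposition}\label{prop:pe}
Let $N_0=4n+m(2n+1)$.
\begin{enumerate}
\item[(i)] If $N\geq2q+N_0$, then Assumption~\ref{ass:pe} holds for Lebesgue-almost every $u^d\in\R^{mN}$.
\item[(ii)] Let the $u_k^d$ be independent and identically distributed with a density on $\R^m$, and let $0\leq\theta<\frac12$. There are $\kappa,\gamma,N_1>0$, depending only on $n$, $\theta$, and the distribution, such that for all $N\geq N_1$, Assumption~\ref{ass:pe} holds with this $\kappa$ and $q=\lfloor\theta N\rfloor$ with probability at least $1-\exp(-\gamma N)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We show that, for any $N\geq N_0$ and almost every $u^d$, there is $\kappa$ such that~\eqref{eq:relation} implies~\eqref{eq:pe} for all $S$ with $\#S\geq N_0$. There are finitely many such sets, so we may fix one. We may also assume $b\neq0$.

Let $g$ be a scalar polynomial of degree less than $N-2n$. Multiplying~\eqref{eq:relation} from the right by its coefficient vector gives
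\begin{align}\label{eq:pair}
\langle ga,h\rangle=\langle gb,u^d\rangle,
\end{align}
where $ga\in\R^N$ and $gb\in\R^{mN}$ are products of polynomials. Define the subspace
\begin{align*}
\mathcal V(a,b)=\{gb\mid\deg g<N-2n,\ (ga)_k=0\text{ for all }k\notin S\}.
\end{align*}
The $N-2n$ coefficients of $g$ are subject to $N-\#S$ linear conditions, and $g\mapsto gb$ is injective. Hence,
\begin{align*}
\dim\mathcal V(a,b)\geq\#S-2n\geq n_*\coloneqq2n+m(2n+1).
\end{align*}
Let $\Pi(a,b)$ be the orthogonal projector onto $\mathcal V(a,b)$. It is a semialgebraic function of $(a,b)$, and it is unchanged if $a$ and $b$ are multiplied by separate nonzero scalars. All of its values are therefore attained with $b$ on the unit sphere and with $a$ on the unit sphere or equal to zero. This parameter set has dimension $n_*-1$. Consequently, the closure $\mathcal P$ of the set of values is compact and semialgebraic, with $\dim\mathcal P\leq n_*-1$. It consists of orthogonal projectors of trace, and hence rank, at least $n_*$.

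The set $\{(\Pi,u)\in\mathcal P\times\R^{mN}\mid\Pi u=0\}$ thus has dimension at most $(n_*-1)+(mN-n_*)=mN-1$. Its projection onto $\R^{mN}$ is a null set. For $u^d$ outside this null set, compactness gives
\begin{align*}
\sigma\coloneqq\min_{\Pi\in\mathcal P}\norm{\Pi u^d}_2>0.
\end{align*}
Now let $(a,b,h)$ satisfy~\eqref{eq:relation}. Choose $g$ as in the definition of $\mathcal V(a,b)$ such that $gb$ is the Euclidean unit vector in the direction of $\Pi(a,b)u^d$. By~\eqref{eq:pair},
\begin{align}\label{eq:sigma}
\sigma\leq\langle gb,u^d\rangle=\langle ga,h\rangle\leq\norm{g}_1\norm{a}_1\max_{k\in S}|h_k|.
\end{align}
A product of nonzero polynomials is nonzero. By compactness of the unit spheres, there is $c_N$, depending only on $N,n,m$, such that $\norm{g}_1\norm{b}_1\leq c_N\norm{gb}_2=c_N$. Multiplying~\eqref{eq:sigma} by $\norm{b}_1$ proves~\eqref{eq:pe} with $\kappa=c_N/\sigma$.

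(ii) Put $\vartheta=1-2\theta$ and $K=\lceil4N_0/\vartheta\rceil$, and let $N\geq4K/\vartheta$. Divide the record into $M=\lfloor N/K\rfloor$ disjoint blocks of $K$ consecutive samples and a remainder. Call a block \emph{good} if, for its input, \eqref{eq:relation} implies~\eqref{eq:pe} with the constant $\kappa$ for all subsets of the block with at least $N_0$ elements. This is a semialgebraic, hence measurable, condition. By the proof of~(i), we can fix $\kappa$ such that a block fails to be good with probability at most $\vartheta/4$. The blocks are independent. By Hoeffding's inequality, fewer than $\vartheta M/2$ of them fail to be good, with probability at least $1-\exp(-\vartheta^2M/8)$.

On this event, consider any $S$ with $\#S\geq N-2q\geq\vartheta N$. The remainder contains at most $\vartheta N/4$ elements of $S$. The blocks with fewer than $N_0$ elements of $S$ together contain at most $MN_0\leq\vartheta N/4$ elements. Hence, at least $\vartheta N/(2K)\geq\vartheta M/2$ blocks contain $N_0$ or more elements of $S$, and one of these blocks is good. Restricting~\eqref{eq:relation} to that block gives~\eqref{eq:pe}. Since $M\geq N/(2K)$, the claim holds with $\gamma=\vartheta^2/(16K)$.
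\end{proof}

The event in~(ii) depends on the input only, so the outliers may be placed after the input has been drawn. On this event, the constants of Theorem~\ref{thm:main} are independent of $N$. Theorem~\ref{thm:converse}(ii) shows that neither the factor $2$ in~(i) nor the bound $\frac12$ in~(ii) can be improved in a guarantee for all systems. We do not claim that $N_0$ is optimal.

\subsection{Detectability}
Assume that $X_u\neq\{0\}$, since otherwise Assumption~\ref{ass:det} is void. Consider the ratios of eigenvalues of $A$ of modulus at least one. Let $\tau$ be the least common multiple of the orders of those ratios that are roots of unity, and define
\begin{align*}
\omega=\min_v\#\{r\in\I_{[0,\tau-1]}\mid CA^rv\neq0\}.
\end{align*}
Here, $v\in\mathbb C^n$ ranges over the eigenvectors of $A^\tau$ whose eigenvalue has modulus at least one. Observability gives $1\leq\omega\leq\tau$.

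The role of such eigenvalue cycles is known from estimation with \emph{lost} samples~\cite{Park13}, as is the use of zero sets of linear recurrences~\cite{Jungers18}. We need the following form of the Skolem--Mahler--Lech theorem~\cite[Chapter~2]{Everest03}. Let $\mu_i$ be finitely many distinct nonzero complex numbers, no two of which have a root of unity as their ratio, and let $p_i$ be polynomials, not all zero. Then $\sum_ip_i(j)\mu_i^j$ vanishes for only finitely many integers $j\geq0$.

\begin{proposition}\label{prop:det}
Let $X_u\neq\{0\}$. Assumption~\ref{ass:det} holds if $2s(k)<k\omega/\tau$ for some $k$, and it fails if $2s(k)\geq\omega\lceil k/\tau\rceil$ for all $k$. In particular, if $\tau=1$, it holds if and only if $2s(k)<k$ for some $k$.
\end{proposition}
\begin{proof}
Let $x\in X_u\setminus\{0\}$, and let $\mathcal R$ be the set of $r\in\I_{[0,\tau-1]}$ for which the sequence $j\mapsto CA^{r+j\tau}x$ is not identically zero. The complex span of the vectors $A^{j\tau}x$, $j\geq0$, is invariant under $A^\tau$. It thus contains an eigenvector $v$ of $A^\tau$, whose eigenvalue has modulus at least one. Since $CA^rv=0$ for $r\notin\mathcal R$, we have $\#\mathcal R\geq\omega$.

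By the choice of $\tau$, no two distinct eigenvalues of $A^\tau$ on $X_u$ have a root of unity as their ratio. For $r\in\mathcal R$, the Skolem--Mahler--Lech theorem, applied to a nonzero component, shows that $CA^{r+j\tau}x\neq0$ for all large $j$. Hence, $\{t\geq0\mid CA^tx\neq0\}$ has density at least $\omega/\tau$. A $2s$-sparse set has upper density at most $2s(k)/k$ for every $k$. This proves the first claim.

For the second claim, take $v$ attaining $\omega$. Its real or imaginary part is a nonzero vector $x\in X_u$, and $CA^tx$ vanishes outside $\omega$ residue classes modulo $\tau$. These classes contain at most $\omega\lceil k/\tau\rceil$ out of any $k$ consecutive times. The last claim follows because $\tau=1$ implies $\omega=1$.
\end{proof}

The first part of the proof also applies to $\mathrm{im}\,A^n$ and the nonzero eigenvalues. Thus, if no two distinct nonzero eigenvalues have a root of unity as their ratio and $2s(k)<k$ for some $k$, then Theorem~\ref{thm:main} holds with $\lambda=0$.

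\section{Examples}\label{sec:example}
The following examples are analytical. They concern the outlier budgets and make no statement on the numerical size of the noise threshold.

The example in~\cite{Berberich20} has $n=3$ and $m=1$, and it uses $N=1000$ uniformly sampled inputs. Here, $N_0=19$. By Proposition~\ref{prop:pe}(i), Assumption~\ref{ass:pe} holds almost surely with $q=490$. For sufficiently small $\eb$, the guarantees of Theorem~\ref{thm:main} therefore survive the replacement of any $490$ of the $1000$ recorded outputs by arbitrary numbers. This includes the corruption of every third sample, which affects every column of every output Hankel matrix of depth at least three. So close to the limit $q=N/2$, the constant $\kappa$ may of course be large.

For the online budget, suppose that at most one out of any $K$ consecutive samples is an outlier. The integrator chain $G(z)=(z-1)^{-n}$ has $\tau=\omega=1$. Hence, Assumption~\ref{ass:det} holds if and only if $K\geq3$, regardless of $n$. For $K=3$ and $n\geq3$, constraint satisfaction is guaranteed although the last $n$ measurements may contain an outlier at every time step.

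In contrast, $G(z)=(z^n-2)^{-1}$ has $A^n=2I$ and $\tau=n$. Every nonzero vector is an eigenvector of $A^n$ and the observability matrix is invertible, so $\omega=1$. By Proposition~\ref{prop:det}, Assumption~\ref{ass:det} holds if and only if $K\geq2n+1$. For $K\leq2n$, Theorem~\ref{thm:converse}(i) shows that no controller can guarantee the constraints, even with an exact model and without noise.

\section{Conclusion}\label{sec:conclusion}
We have shown that data-driven MPC can guarantee constraint satisfaction and stability without a uniform bound on the measurement errors. For sufficiently small ordinary noise and suitable initial conditions, the guarantees hold under outliers of arbitrary size in both data sources. The condition on the online budget is necessary for every system, and the offline fraction $1/2$ is optimal in the worst case over systems. Open questions are how to certify the noise threshold from the corrupted data, how to include process noise, and how close a fully convex scheme can come to these budgets.

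\end{document}
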